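# The Small-Gain Threshold for Linear Interfaces in Infinite Networks of Linear Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed for an abstraction acts on the concrete system through an interface. We ask when this interface can be chosen linear for an infinite network of discrete-time linear switched systems. Errors are measured in $\ell^2$, switching is arbitrary and measured, the subsystems are uniformly bounded, and the graph has bounded degrees and exponential growth rate $g$. Suppose that the subsystems have local simulation functions with uniform quadratic bounds, possibly nonlinear local interfaces of linear growth, and gain operator $\Psi$. The condition $r(\Psi)<1$ gives an interface that is in general nonlinear. We prove that $r(\Psi)<1/g$ gives a linear one, and that the constant $1/g$ is optimal on every such graph with $g>1$. Above it, there are networks for which every linear interface, even a centralized one with unlimited memory, has infinite worst-case error gain. The small-gain condition of Sharifi, Swikir, Noroozi and Zamani, which multiplies the gains by the in-degrees, also gives a linear interface, and for this conclusion it cannot be relaxed by any constant factor. We find the worst-case exponent with which the best linear error bound grows under truncation. Without a small-gain assumption, linear interfaces suffice for all networks on an undirected graph exactly when $g=1$. An example with three states per subsystem illustrates the obstruction.

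## 1. Introduction

Hierarchical control replaces a plant by a simpler model, called an abstraction. An *interface* converts the inputs designed for this model into inputs for the plant, and a *simulation function* bounds the resulting output error [2]. For networks, both can be assembled from local pieces under a small-gain condition [3].

Sharifi, Swikir, Noroozi and Zamani [1] carried out this construction for infinitely many switched subsystems, using the spectral small-gain theorem of [4]. Their error bounds survive truncation, so they do not depend on the size of the network. Their composition theorem allows nonlinear interfaces, whereas their explicit construction for linear subsystems produces linear ones. Recent designs for infinite linear networks use linear feedback as well [5]. This raises the question of how far any extension of the linear construction can reach.

Earlier results suggest that linearity costs nothing. Without switching, linear-quadratic theory provides linear stabilizers in Hilbert space [6]. For a finite-dimensional switched system with *measured* mode, linear compensators with memory suffice for stabilization [7, 8], and so does memoryless homogeneous feedback [9]. Known advantages of nonlinear control concern unmeasured parameters [10, 11] or peak-to-peak performance [12]. We show that linear interfaces can fail altogether in an infinite network, even when every state and every mode is measured.

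We work with $\ell^2$ errors and uniformly bounded linear subsystems on a bounded-degree graph of growth rate $g$. Let $\Psi$ be the gain operator of local simulation functions that satisfy the uniform bounds of Assumption 6. The local interfaces may be nonlinear. The condition in [1] reads $r(\bar N\Psi)<1$, where the diagonal matrix $\bar N$ contains the in-degrees. For Euclidean norms, the factor $\bar N$ is not needed to obtain a simulation function (Proposition 7). It turns out to be what guarantees a *linear* interface.

1. Each of the conditions $r(\bar N\Psi)<1$ and $r(\Psi)<1/g$ yields a linear interface with finite range and finite memory (Theorem 9).
2. The constant $1/g$ is optimal on every graph with $g>1$ (Theorem 13). The constant $1$ in $r(\bar N\Psi)<1$ is optimal for every in-degree bound of at least two (Corollary 14). In these examples, the local dimensions and mode counts depend on the distance from the threshold.
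3. If $r(\Psi)<t$ with $1/g<t<1$, a truncation to $n$ subsystems has a linear interface with error constant $O(n^{\chi})$, where $\chi=\log(tg)/(2\log g)$. The exponent is optimal in the worst case over networks and numberings (Theorem 16).
4. Drop the small-gain assumption and let the graph be undirected. If $g=1$, linear interfaces approach every achievable decay rate. If $g>1$, a nonlinear interface can achieve any prescribed rate while all linear ones fail (Theorem 17).

The positive results superpose the responses to coordinate vectors. This idea underlies the finite-dimensional compensators of [7, 8] and the localized synthesis of [13]; the new step is to bound the superposition uniformly over the network. The counterexamples use Kashin's representations [14, 15] and the Gaussian Poincaré inequality.

Sections 2 and 3 describe networks and interfaces. Section 4 constructs linear interfaces, and Section 5 proves the matching lower bounds. Section 6 removes the small-gain assumption, and Section 7 gives the example.

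## 2. Preliminaries and System Description

### 2.1. Notation

The Euclidean and $\ell^2$ norms are written $|\cdot|$, and the maximum norm $|\cdot|_\infty$. A nonnegative infinite matrix $\Psi$ acts on $\ell^1$, with norm $\|\Psi\|=\sup_j\sum_i\psi_{ij}$ and spectral radius $r(\Psi)$. For a random vector $X$ with independent copy $X'$, put $\operatorname{Var}X=\frac12\mathbb E|X-X'|^2\in[0,\infty]$. This quantity is additive over coordinates, whether or not they are independent.

Throughout, $G$ is a loopless directed graph on $\mathbb N$ with in- and out-degrees at most $\Delta$. Let $d(m,i)$ be the length of a shortest directed path from $m$ to $i$, and define
$$b(\ell)=\sup_i\#\{m:d(m,i)\le \ell\},\qquad g=\lim_{\ell\to\infty}b(\ell)^{1/\ell}.$$
Since $b$ is submultiplicative, the limit exists and $b(\ell)\ge g^\ell$. Chains and lattices have $g=1$. The $\Delta$-ary tree directed toward its root has $g=\Delta$. We write $\mathcal N(m,R)$ for the ball of radius $R$ about $m$ when edge directions are ignored.

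### 2.2. Infinite networks

**Definition 1.** A *network* $\Sigma$ on $G$ consists of subsystems
$$x_i(k+1)=A_{i,s}x_i(k)+D_{i,s}w_i(k)+B_{i,s}u_i(k),\qquad y_i(k)=C_{i,s}x_i(k),\tag{1}$$
where $s=\sigma_i(k)\in S_i=\{1,\dots,\#S_i\}$. The internal input is $w_i=(w_{ij})_{j\in I_{i,s}}$, where $I_{i,s}$ is a set of in-neighbors of $i$ in $G$ and $w_{ij}$ is a fixed subvector of $y_j$. All dimensions, matrix norms and mode counts are bounded uniformly in $i$.

The stacked vectors $x,u,y$ lie in $\ell^2$, and $\bar n$ bounds the local state dimensions. As in [1], the switching signals $\sigma_i$ are arbitrary and unrelated to one another. The *truncation* $\Sigma^{<n>}$ keeps the first $n$ subsystems and replaces the other outputs by zero.

## 3. Abstractions and Interfaces

We use the linear abstractions of [1, Section 5].

**Definition 2.** An *abstraction* of $\Sigma$ is a network $\hat\Sigma$ with the same modes, output dimensions and interconnections, such that
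$$A_{i,s}P_i=P_i\hat A_{i,s}-B_{i,s}Q_{i,s},\qquad D_{i,s}=P_i\hat D_{i,s}-B_{i,s}T_{i,s},\qquad C_{i,s}P_i=\hat C_{i,s}\tag{2}$$
for uniformly bounded matrices $P_i,Q_{i,s},T_{i,s}$.

In [1], $P_i$ carries a mode index. However, Assumption 13 there forces the quadratic simulation functions of all modes to have the same zeros, and hence the same $P_i$.

Put $e_i=x_i-P_i\hat x_i$ and $v_i=u_i-Q_{i,s}\hat x_i-T_{i,s}\hat w_i$. By (2),
$$e_i^+=A_{i,s}e_i+D_{i,s}(w_i-\hat w_i)+B_{i,s}v_i-P_i\hat B_{i,s}\hat u_i,\qquad y_i-\hat y_i=C_{i,s}e_i.$$
In stacked form,
$$e(k+1)=\mathbf A_{\sigma(k)}e(k)+\mathbf B_{\sigma(k)}v(k)-\mathbf E_{\sigma(k)}\hat u(k).\tag{3}$$
These operators are uniformly bounded. Both $\mathbf B_s$ and $\mathbf E_s$ are block diagonal, and $\mathbf A_s$ couples only neighbors. The abstraction is *at rest* if $\hat x(0)=0$ and $\hat u\equiv0$. In that case $e=x$ and $v=u$.

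**Definition 3.** An *interface* determines $u(k)$ from the values of $\sigma,x,\hat x,\hat u$ at times $0,\dots,k$, by a map that is Borel for each mode history.

- It is *linear* if each of these maps is linear.
- It is *local* if, for some $H$ and $R$, each $u_i(k)$ depends only on $k\bmod H$ and on the last $H$ samples of the signals in $\mathcal N(i,R)$.
- It is *convergent with rate* $\theta\in(0,1)$ if, for some $M$, all trajectories satisfy
$$|e(k)|+|v(k)|\le M\big(\theta^k|e(0)|+\max_{l\le k}|\hat u(l)|\big).\tag{4}$$
- Its *error constant* is the infimum, possibly infinite, of the numbers $M$ for which all trajectories satisfy
$$|y(k)-\hat y(k)|\le M\big(|e(0)|+\max_{l\le k}|\hat u(l)|\big).\tag{5}$$

Our positive results establish (4), and our lower bounds rule out even (5). They do so through the following stronger property.

**Definition 4.** A network is *incrementally unbounded* if every interface, linear or not, gives $\sup|y(k)-y'(k)|=\infty$ when the abstraction is at rest. The supremum is over $k$, $\sigma$ and pairs of trajectories under $\sigma$ with $|x(0)-x'(0)|\le1$.

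For such a network, every linear interface has infinite error constant, whichever abstraction is chosen.

To build linear interfaces, index the scalar coordinates of $e$ by $p$, and let $m(p)$ be the subsystem containing coordinate $p$. A *response* $(e^p,v^p)$ assigns to each $\sigma$ a solution of (3) with $\hat u=0$ that starts at the $p$-th unit vector. We require that $v^p(k)$ depend only on $\sigma(0),\dots,\sigma(k)$.

**Lemma 5.** *Suppose that uniformly bounded responses are given on a horizon $H$. Suppose that each is supported in $\mathcal N(m(p),R)$ and depends only on the modes in that ball. If, for some $\theta\in(0,1)$,*
$$\Big|\sum_p\xi_pe^p(H)\Big|\le\theta^H|\xi|\qquad\text{for all }\xi\text{ and }\sigma,\tag{6}$$
*then there is a local linear interface that is convergent with rate $\theta$.*

*Proof.* For $0\le k<H$, set $v(jH+k)=\sum_p\xi_pv^p(k)$, where $\xi=e(jH)$ and the responses are evaluated at $\sigma(jH+\cdot)$. This interface is local and linear. The matrices with columns $v^p(k)$ have bounded entries and boundedly many nonzero entries in each row and column. They are therefore uniformly bounded on $\ell^2$. By (3) and (6), there is a constant $C$ with
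$$|e((j+1)H)|\le\theta^H|e(jH)|+C\max_{l<(j+1)H}|\hat u(l)|.$$
For $jH\le k<(j+1)H$, both $|e(k)|$ and $|v(k)|$ are at most a fixed multiple of $|e(jH)|+\max_{l\le k}|\hat u(l)|$. Iteration gives (4). ∎

## 4. Compositional Construction of Linear Interfaces

**Assumption 6.** There are functions $V_{i,s}(x_i,\hat x_i)$, Borel maps $u_i=\nu_{i,s}(x_i,\hat x_i,\hat u_i,w_i,\hat w_i)$, and constants $c\ge1$, $\alpha_i\ge1/c$, $\lambda_i\in[1/c,1)$, $\rho_i\in(0,c]$ such that, for all arguments and all $s,s'\in S_i$,
$$\alpha_i|C_{i,s}e_i|^2\le V_{i,s}(x_i,\hat x_i),\tag{7}$$
$$V_{i,s'}(x_i^+,\hat x_i^+)\le(1-\lambda_i)V_{i,s}(x_i,\hat x_i)+\rho_i|w_i-\hat w_i|^2+c|\hat u_i|^2,\tag{8}$$
$$c^{-1}|e_i|^2\le V_{i,s}(x_i,\hat x_i)\le c|e_i|^2,\qquad |v_i|\le c\big(|e_i|+|w_i-\hat w_i|+|\hat u_i|\big).\tag{9}$$

Inequalities (7) and (8) are those of [1, Definition 6] with both exponents equal to two. The bounds (9) are additional. We allow $\nu_{i,s}$ to read the internal inputs, but the counterexamples of Section 5 do not use this freedom.

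Define
$$\psi_{ij}=\begin{cases}\rho_i/(\lambda_i\alpha_j),& j\in\bigcup_sI_{i,s},\\0,&\text{otherwise},\end{cases}\qquad \bar N_i=\max\{1,\max_s\#I_{i,s}\},$$
and let $\Psi=(\psi_{ij})$ and $\bar N=\operatorname{diag}(\bar N_i)$. The gain operator of [1], with neighbor sets and in-degrees taken over all modes, is $\bar N\Psi$.

Write $V_i(k)=V_{i,\sigma_i(k)}(x_i(k),\hat x_i(k))$. Since $|w_i-\hat w_i|^2=\sum_j|w_{ij}-\hat w_{ij}|^2$, the maps $\nu_{i,s}$ give
$$V_i(k+1)\le(1-\lambda_i)V_i(k)+\lambda_i\sum_{j\in I_{i,\sigma_i(k)}}\psi_{ij}V_j(k)+c|\hat u_i(k)|^2.\tag{10}$$
The argument of [1, 4] therefore works without the factor $\bar N$, as it does in [5]. We record it for comparison.

**Proposition 7.** *Let Assumption 6 hold with $r(\Psi)<1$. Then the maps $\nu_{i,s}$ form a convergent interface for the network and for all its truncations, with common constants.*

*Proof.* Fix $t\in(r(\Psi),1)$ and put $\eta^\top=\sum_{\ell\ge0}t^{-\ell}\mathbf 1^\top\Psi^\ell$. Then $\eta$ is bounded, $\eta_i\ge1$, and $\eta^\top\Psi\le t\eta^\top$. By (10), the function $V=\sum_i(\eta_i/\lambda_i)V_i$ satisfies
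$$V(k+1)\le\Big(1-\frac{1-t}{c}\Big)V(k)+c^2|\eta|_\infty|\hat u(k)|^2.$$
Together with (7), this makes $V$ a simulation function in the sense of [1], and (9) gives (4). The same calculation applies to the sum over $i\le n$. ∎

Now let $(e^p,v^p)$ be the responses produced by the maps $\nu_{i,s}$ with the abstraction at rest. Their linear combinations solve (3) with $\hat u=0$. They need not be closed-loop trajectories, so Proposition 7 does not bound them.

**Lemma 8.** *Let Assumption 6 hold. Let $\Omega=\bar N$, or $\Omega=\omega I$ with $\omega\ge1$, and suppose that $r(\Omega\Psi)<1$. Then there are $C>0$ and $\theta\in(0,1)$ such that*
$$\Big|\sum_p\xi_pe^p(k)\Big|^2\le C\,Z(k)\,\theta^{2k}|\xi|^2\qquad\text{for all }\xi,\sigma,k.\tag{11}$$
*Here $Z(k)=1$ in the first case, and $Z(k)=\sup_i\sum_{m:\,d(m,i)\le k}\omega^{-d(m,i)}$ in the second. For the truncation $\Sigma^{<n>}$, the same $C$ and $\theta$ work with the sum restricted to $m\le n$.*

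*Proof.* Write $\Omega=\operatorname{diag}(\omega_i)$. Put $\lambda_i'=\lambda_i-(1-\theta^2)$ and $\psi'_{ij}=\psi_{ij}\lambda_i/\lambda_i'$. As $\theta\uparrow1$, the ratios $\lambda_i/\lambda_i'$ tend to one uniformly. We can thus fix $\theta$ with all $\lambda_i'>0$ and $r(\Omega\Psi')<1$. The matrix $\Xi=\sum_{\ell\ge0}(\Omega\Psi')^\ell$ is bounded on $\ell^1$ and satisfies
$$\Xi_{mm}\ge1,\qquad \omega_i\sum_j\psi'_{ij}\Xi_{jm}\le\Xi_{im}.\tag{12}$$

Fix $\sigma$ and let $q_i=\lambda_i'/\theta^2\in(0,1)$. Along any response, (10) shows that $W_i(k)=\theta^{-2k}V_i(k)$ satisfies
$$W_i(k+1)\le(1-q_i)W_i(k)+q_i\sum_{j\in I_{i,\sigma_i(k)}}\psi'_{ij}W_j(k).\tag{13}$$
Let $\pi(0)$ be the identity matrix, and define
$$\pi_{im}(k+1)=(1-q_i)\pi_{im}(k)+\frac{q_i}{\omega_i}\max_{j\in I_{i,\sigma_i(k)}}\pi_{jm}(k),$$
where an empty maximum is zero.

We claim that a response starting in subsystem $m$ satisfies $W_i(k)\le c\,\pi_{im}(k)\,\Xi_{im}$. At $k=0$ this follows from (9) and (12). If it holds at time $k$, then (12) bounds the sum in (13) by $c\,\omega_i^{-1}\Xi_{im}\max_{j\in I_{i,\sigma_i(k)}}\pi_{jm}(k)$. This gives the claim at time $k+1$.

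By (9), $|e_i^p(k)|^2\le c^2\theta^{2k}\pi_{im}(k)\Xi_{im}$ for $m=m(p)$. Let $\xi^{(m)}$ be the block of $\xi$ in subsystem $m$. The Cauchy–Schwarz inequality yields
$$\Big|\sum_p\xi_pe_i^p(k)\Big|^2\le c^2\bar n\,\theta^{2k}\Big(\sum_m\pi_{im}(k)\Big)\sum_m\Xi_{im}|\xi^{(m)}|^2.\tag{14}$$

If $\Omega=\bar N$, bound the maximum in the recursion by a sum of at most $\bar N_i$ terms. Induction then gives $\sum_m\pi_{im}(k)\le1$. If $\Omega=\omega I$, use $d(m,i)\le d(m,j)+1$ for in-neighbors $j$. Induction gives $\pi_{im}(k)\le\omega^{-d(m,i)}$, and $\pi_{im}(k)=0$ when $d(m,i)>k$. In both cases, summing (14) over $i$ proves (11) with $C=c^2\bar n\|\Xi\|$.

For a truncation, (13) holds with $W_j=0$ for $j>n$, and only indices $m\le n$ occur in (14). ∎

**Theorem 9.** *Let Assumption 6 hold. If $r(\bar N\Psi)<1$ or $r(\Psi)<1/g$, then there is a local, linear, convergent interface.*

*Proof.* Apply Lemma 8 with $\Omega=\bar N$ or $\Omega=gI$. In the latter case, $Z(k)\le\sum_{\ell\le k}b(\ell)g^{-\ell}$, which grows subexponentially. In both cases, (6) therefore holds with any rate in $(\theta,1)$ once $H$ is large.

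The responses are uniformly bounded by Proposition 7. By (9), a subsystem with zero state and zero internal input applies zero control. Hence, up to time $H$, each response is supported in $\mathcal N(m(p),H+1)$ and depends only on the modes there. Lemma 5 completes the proof. ∎

## 5. Construction of Networks without Linear Interfaces

We need three tools. The first is Kashin's theorem [14], in the dual form discussed in [15, Theorem 2.2].

**Lemma 10 (Kashin).** *There is an absolute constant $K$ such that, for every $N$, some $U\in\mathbb R^{N\times2N}$ with $UU^\top=I$ has the following property. Every $z\in\mathbb R^N$ has a representation*
$$z=U\kappa(z),\qquad|\kappa(z)|_\infty\le K|z|/\sqrt N.$$

We take $\kappa(z)$ to be the admissible representation of least Euclidean norm. The map $\kappa$ is then semialgebraic, hence Borel.

A *tree of depth $\ell$* will mean a finite subtree of $G$, directed toward its root, whose leaves all have depth $\ell$.

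**Lemma 11.** *Let $1<g_1<g$ and $L\in\mathbb N$. Then $G$ contains pairwise disjoint trees $\mathcal T_1,\mathcal T_2,\dots$ such that $\mathcal T_J$ has depth $JL$ and at least $g_1^{JL}$ leaves.*

*Proof.* It suffices to find, for every $\ell$ and every finite set $F$, a tree of depth $\ell$ that avoids $F$ and has at least $g_1^\ell$ leaves. Suppose there is none.

For $j\in\mathbb N$, take a vertex attaining $b(j\ell)$. Join to it, by a shortest-path tree, all vertices that reach it in at most $j\ell$ steps. Divide the levels into slabs $[0,\ell],[\ell,2\ell],\dots$. At most $2\#F$ slabs meet $F$. Across any other slab, the number of vertices per level grows by a factor of at most $g_1^\ell$. Within an arbitrary slab it grows by at most $\Delta^\ell$. Hence
$$g^{j\ell}\le b(j\ell)\le(j\ell+1)\,g_1^{j\ell}\,\Delta^{\ell(2\#F+1)},$$
which is false for large $j$. ∎

**Lemma 12.** *Let $\xi$ be a standard Gaussian vector in any finite dimension. If a real Borel function $F$ satisfies $|F(z)-F(z')|\le M$ whenever $|z-z'|\le1$, then $\operatorname{Var}F(\xi)\le4M^2$.*

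*Proof.* Subdividing segments gives $|F(z)-F(z')|\le M(|z-z'|+1)$. Thus $\tilde F(z)=\inf_{z'}\big(F(z')+M|z-z'|\big)$ is $M$-Lipschitz, and $F-M\le\tilde F\le F$. By the Gaussian Poincaré inequality [16], an $M$-Lipschitz function of $\xi$ has variance at most $M^2$. The triangle inequality for standard deviations finishes the proof. ∎

We can now prove the main result.

**Theorem 13.** *Let $g>1$ and $t\in(1/g,1)$. There are a network on $G$ and an abstraction such that:*

1. *Assumption 6 holds with $r(\Psi)<t$, and each $\nu_{i,s}$ is a function of $e_i$ alone.*
2. *The network is incrementally unbounded.*

*In particular, a static decentralized interface is convergent, while every linear interface has infinite error constant.*

*Proof.* **Parameters.** Fix any $\zeta\in(1,tg)$. Choose $\tau>0$ and $g_1\in(1,g)$ with $\tau^2<t$ and $\tau^2g_1>\zeta$. Then choose $\delta\in(0,1/2)$, and after it $L\ge2$, such that
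$$\frac{(1+\delta)\tau^2}{1-\delta-\delta^2}<t,\qquad\frac{\delta}{2K^2}(\tau^2g_1)^L\ge\zeta^L.\tag{15}$$
Take the trees of Lemma 11. The *height* $h_i$ of a vertex of $\mathcal T_J$ is $JL$ minus its depth. A vertex of positive height is a *hub* if $L$ divides $h_i$, and a *relay* otherwise. Vertices outside the trees are treated as leaves without a parent.

**The network.** In every mode, $w_i$ stacks the outputs of the children of $i$. Let $N_i=\dim w_i$. At a hub, take $U_i$ and $\kappa_i$ from Lemma 10 in dimension $N_i$, and put $\beta_i=\sqrt{\delta N_i}/K$. The subsystems are
$$\begin{aligned}
\text{leaf:}\quad&z_i^+=0,&&y_i=z_i\in\mathbb R,\\
\text{relay:}\quad&z_i^+=\tau w_i,&&y_i=z_i,\\
\text{hub:}\quad&z_i^+=\tau w_i,\quad a_i^+=U_i^\top z_i+(I-U_i^\top U_i)u_i,&&y_i=\beta_i\,(a_i)_s.
\end{aligned}\tag{16}$$
Only the hubs switch. The mode $s\in\{1,\dots,2N_i\}$ selects one coordinate of $a_i$. Since leaves and hubs have scalar outputs, $N_i\le\Delta^L$, so Definition 1 is satisfied.

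The abstraction copies the leaves and relays, with $P_i=I$. At a hub it has
$$\hat z_i^+=\tau\hat w_i,\qquad\hat a_i^+=\hat z_i,\qquad\hat y_i=\beta_i(U_i^\top\hat a_i)_s,\qquad P_i=\operatorname{diag}(I,U_i^\top).$$
We add an input $\hat u_i$ to every abstract subsystem, with $\hat B_{i,s}=I$. Then (2) holds with $Q_{i,s}=0$ and $T_{i,s}=0$.

**Local simulation functions.** At leaves and relays, take $V_i=|e_i|^2$ and $u_i=0$. At a hub, write $e_i=(\tilde z_i,\tilde a_i)$ and take
$$V_i=|\tilde z_i|^2+\beta_i^2|\tilde a_i|_\infty^2,\qquad u_i=\kappa_i(\tilde z_i).$$
Then (7) holds with $\alpha_i=1$, and (9) holds because the dimensions are bounded. If $\hat u_i=0$, then $\tilde a_i^+=\kappa_i(\tilde z_i)$, so $\beta_i^2|\tilde a_i^+|_\infty^2\le\delta|\tilde z_i|^2$. Since $\sqrt{V_i}$ is a norm, Young's inequality gives, at every vertex and for every $\hat u_i$,
$$V_i^+\le(1+\delta)\big(\delta V_i+\tau^2|w_i-\hat w_i|^2\big)+c|\hat u_i|^2$$
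with a uniform $c$. This is (8) with $\lambda_i=1-\delta-\delta^2$ and $\rho_i=(1+\delta)\tau^2$. Each column of $\Psi$ has at most one nonzero entry. Hence $r(\Psi)\le\|\Psi\|<t$ by (15).

**The lower bound.** Fix any interface and any $J$, and keep the abstraction at rest. Start the leaves of $\mathcal T_J$ at a standard Gaussian vector $\xi$, and all other states at zero. For $i\in\mathcal T_J$, let $k_i=h_i+\lfloor h_i/L\rfloor$.

We construct a deterministic switching signal by induction on time. Once $\sigma(0),\dots,\sigma(k-1)$ are fixed, $x(k)$ is a fixed function of $\xi$. At each hub of $\mathcal T_J$ with $k_i=k$, let $\sigma_i(k)$ select a coordinate of $a_i(k)$ with the largest variance. Set all other modes to $1$.

Put $Y_i=\operatorname{Var}y_i(k_i)$, so that $Y_i=1$ at the leaves. At a relay, $Y_i=\tau^2\sum_jY_j$, where $j$ runs over the children. At a hub, *every* input gives
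$$U_ia_i(k_i)=z_i(k_i-1)=\tau w_i(k_i-2).$$
As $U_i$ is a contraction,
$$Y_i\ge\frac{\beta_i^2}{2N_i}\operatorname{Var}a_i(k_i)\ge\frac{\delta\tau^2}{2K^2}\sum_jY_j.$$
Each path from a leaf to the root $o$ contains $JL$ vertices besides the leaf, and $J$ of them are hubs. Therefore
$$Y_o\ge\Big(\frac{\delta}{2K^2}\Big)^J\tau^{2JL}g_1^{JL}\ge\zeta^{JL}.\tag{17}$$
By Lemma 12, the supremum in Definition 4 is at least $\frac12\zeta^{JL/2}$. Since $J$ is arbitrary, it is infinite. ∎

**Corollary 14.** *For every integer $\Delta\ge2$ and every $\varepsilon>0$, there is an incrementally unbounded network with in-degrees at most $\Delta$ that has an abstraction satisfying Assumption 6 with $r(\bar N\Psi)<1+\varepsilon$.*

*Proof.* Apply Theorem 13 to the $\Delta$-ary tree, with $1/\Delta<t<\min\{1,(1+\varepsilon)/\Delta\}$. Then use the entrywise bound $\bar N\Psi\le\Delta\Psi$. ∎

**Remark 15.** The failure does not require an initial mismatch. Start both networks at zero, apply $\hat u(0)=-\xi$ at the leaves of $\mathcal T_J$, and set all other abstract inputs to zero. The leaf errors at time one equal $\xi$, and from then on the errors obey (16). The proof of (17) applies with a shift of one step. Thus every linear interface also has infinite gain from the abstract input to the output error.

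### 5.1. Finite truncations

By Proposition 7, the nonlinear interface is scale-free whenever $r(\Psi)<1$. Let $M_n$ be the infimum of the error constants of all linear interfaces for the truncation to $n$ subsystems.

**Theorem 16.** *Let $g>1$, $t\in(1/g,1)$ and $\chi=\dfrac{\log(tg)}{2\log g}$.*

1. *If Assumption 6 holds with $r(\Psi)<t$, then $M_n=O(n^\chi)$ for every numbering of the subsystems.*
2. *For every $\varepsilon>0$, there are a network on $G$, an abstraction and a numbering such that Assumption 6 holds with $r(\Psi)<t$ and $M_n\ge n^{\chi-\varepsilon}$ for all large $n$.*

*Proof.* 1. Choose $t_0\in(r(\Psi),t)$ and apply Lemma 8 with $\omega=1/t_0$. Put $\gamma=\log g/\log(1/t)>1$, so that $t_0^\gamma g<1$. For the truncation, Hölder's inequality gives
$$Z(k)\le n^{1-1/\gamma}\Big(\sum_{\ell\ge0}b(\ell)t_0^{\gamma\ell}\Big)^{1/\gamma}=O(n^{2\chi}),$$
uniformly in $k$. Let $\xi(0)=e(0)$ and $\xi(l)=-\mathbf E_{\sigma(l-1)}\hat u(l-1)$ for $l\ge1$. Use the linear interface
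$$v(k)=\sum_{l=0}^k\sum_p\xi_p(l)\,v^p(k-l),$$
where the responses in the $l$-th term are evaluated at $\sigma(l+\cdot)$. By (3), $e(k)$ is the same sum with $e^p$ in place of $v^p$. Then (11) gives $|e(k)|\le C'n^\chi\sum_{l\le k}\theta^{k-l}|\xi(l)|$ with $C'$ independent of $n$. This proves the bound.

2\. Take the network of Theorem 13. Under a linear interface, $y_o(k_o)$ is a linear functional of $\xi$ whose squared norm equals its variance. By (17), $M_n\ge\zeta^{JL/2}$ whenever the truncation contains $\mathcal T_J$.

Number the trees consecutively, inserting after each tree the first unused vertex outside all trees, if there is one. Then $\mathcal T_J$ lies among the first $n_J=J(b(JL)+1)$ subsystems, and $\log n_J\sim JL\log g$. Considering $n_J\le n<n_{J+1}$, we obtain
$$\liminf_{n\to\infty}\frac{\log M_n}{\log n}\ge\frac{\log\zeta}{2\log g}.$$
It remains to choose $\zeta$ close to $tg$ in the construction. ∎

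## 6. Networks without a Small-Gain Condition

We now drop Assumption 6 and start from an arbitrary convergent interface, possibly centralized. On a graph of exponential growth, no prescribed decay rate is then fast enough to guarantee a linear one.

**Theorem 17.** *Let $G$ be undirected, that is, let every edge occur in both directions.*

1. *Let $g=1$. If a network on $G$ and an abstraction have a convergent interface with rate $\theta$, then for every $\theta'\in(\theta,1)$ they have a local linear one with rate $\theta'$.*
2. *Let $g>1$. For every $\theta\in(0,1)$, there is an incrementally unbounded network on $G$ that has a convergent interface with rate $\theta$ for the abstraction $\hat\Sigma=\Sigma$.*

*Proof.* 1. Fix $\theta_1\in(\theta,\theta')$, and choose $H_0$ with $M\theta^{H_0}\le\frac12\theta_1^{H_0}$, where $M$ is from (4). Let $\xi$ be supported in $\mathcal N(m,\ell)$, and let $(e,v)$ be its closed-loop trajectory with the abstraction at rest.

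Let $\phi$ be multiplication by the cutoff that equals one on $\mathcal N(m,\ell)$ and falls linearly to zero over a further distance $R_0$. It commutes with $\mathbf B_s$, and $\mathbf A_s\phi-\phi\mathbf A_s$ has $\ell^2$ operator norm $O(1/R_0)$ uniformly. Let $e'$ start at $\xi$ and be driven by $\phi v$. The difference $e''=e'-\phi e$ starts at zero and satisfies
$$e''(k+1)=\mathbf A_{\sigma(k)}e''(k)+(\mathbf A_{\sigma(k)}\phi-\phi\mathbf A_{\sigma(k)})e(k).$$
Hence $|e''(k)|\le C|\xi|/R_0$ for $k\le H_0$, with $C$ independent of $R_0,m,\ell,\sigma$. Fix $R_0$ so large that $|e'(H_0)|\le\theta_1^{H_0}|\xi|$. Up to that time, the trajectory $(e',\phi v)$ is supported in $\mathcal N(m,\ell+R_0+H_0)$.

Start from a unit coordinate vector and repeat this procedure $J$ times. With $H=JH_0$ and $R=J(R_0+H_0)+1$, we obtain uniformly bounded responses, supported in $\mathcal N(m(p),R-1)$, with $|e^p(H)|\le\theta_1^H$. Compute each response after setting the modes outside $\mathcal N(m(p),R)$ to $1$. Because of its support, it still solves (3) for the true switching signal.

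Each subsystem lies in the support of at most $\bar n\,b(R)$ responses. By the Cauchy–Schwarz inequality,
$$\Big|\sum_p\xi_pe^p(H)\Big|^2\le\bar n\,b(R)\,\theta_1^{2H}|\xi|^2.$$
Since $g=1$, we have $b(R)^{1/J}\to1$. For large $J$, Lemma 5 applies with rate $\theta'$.

2\. Fix $g_1\in(1,g)$ and choose $L\ge2$ with $\theta^2g_1^L\ge12K^2$. Use trees, leaves and relays as in Theorem 13, with $\tau=1$. Replace each hub by
$$a_i^+=u_i,\qquad z_{i,1}^+=U_iu_i,\qquad z_{i,l}^+=z_{i,l-1}\quad(1<l<L),\qquad z_{i,L}^+=w_i-z_{i,L-1}.$$
Its mode selects, as the output, one of the $3N_i$ coordinates of $\beta_i(a_i,z_{i,L})$, where $\beta_i=\theta\sqrt{N_i}/K$. Let $f_i(k)$ stack the outputs of the descendants $L$ levels below the hub $i$. Then $w_i(k+L-1)=f_i(k)$, so every input gives
$$f_i(k)=U_ia_i(k+1)+z_{i,L}(k+L),\qquad k\ge0.\tag{18}$$

First apply $u_i=\kappa_i(f_i)$ at the hubs. For $k\ge L$, (18) gives $z_{i,L}(k)=0$, and hence $|y_i(k)|\le\theta|f_i(k-1)|$. The vectors $f_i$ of different hubs involve disjoint sets of vertices. From time $L$ on, the norm of the vector of all hub and leaf outputs therefore shrinks by a factor of at most $\theta$ at each step. The state and the input are then bounded by a fixed multiple of the last $L$ values of this norm. Before time $L$, they are bounded by a fixed multiple of $|x(0)|$. Applying this feedback to the error variables and adding $\hat u$ gives a convergent interface with rate $\theta$.

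Now take any interface, keep the abstraction at rest, and start the leaves of $\mathcal T_J$ at a standard Gaussian vector $\xi$. Choose the modes in $\mathcal T_J$ uniformly at random, independently across vertices and times and independently of $\xi$. Fix all other modes. For the hubs and leaves of $\mathcal T_J$, put
$$Y_i=\sum_{k=0}^{h_i}\mathbb E_\sigma\operatorname{Var}_\xi y_i(k).$$
The function $\xi\mapsto x(k)$ is independent of $\sigma_i(k)$. Thus, at a hub,
$$Y_i=\frac{\beta_i^2}{3N_i}\sum_{k=0}^{h_i}\mathbb E_\sigma\big(\operatorname{Var}_\xi a_i(k)+\operatorname{Var}_\xi z_{i,L}(k)\big)\ge\frac{\theta^2}{6K^2}\sum_jY_j,$$
where $j$ runs over the descendants $L$ levels below $i$. The inequality uses (18) and $\operatorname{Var}(X_1+X_2)\le2\operatorname{Var}X_1+2\operatorname{Var}X_2$.

The leaves have $Y_i=1$, so the root has $Y_o\ge2^J$. For some $\sigma$ and some $k\le JL$, it follows that $\operatorname{Var}_\xi y_o(k)\ge2^J/(JL+1)$. This tends to infinity with $J$, and Lemma 12 completes the proof. ∎

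## 7. Example

The obstruction already occurs for identical subsystems with three states, three modes and one control input. Let
$$U=\sqrt{\tfrac23}\begin{bmatrix}1&-\frac12&-\frac12\\[2pt]0&\frac{\sqrt3}2&-\frac{\sqrt3}2\end{bmatrix},\qquad\mathbf 1=(1,1,1)^\top,$$
so that $UU^\top=I$ and $U\mathbf 1=0$. On the binary tree, with $w_i=(y_{2i},y_{2i+1})$ and $s\in\{1,2,3\}$, consider
$$\begin{aligned}
x_i^+&=U^\top w_i+\mathbf 1u_i,&\qquad y_i&=\tfrac43(x_i)_s,\\
\hat x_i^+&=\hat w_i+\hat u_i,&\qquad\hat y_i&=\tfrac43(U^\top\hat x_i)_s.
\end{aligned}$$
The second network is an abstraction of the first, with $P_i=U^\top$.

Put $\eta_i=U^\top(w_i-\hat w_i-\hat u_i)$ and use the interface
$$u_i=-\tfrac12\big(\max_s(\eta_i)_s+\min_s(\eta_i)_s\big).$$
The matrix $U$ is the Clarke transform, and this rule is the min–max injection of three-phase pulse-width modulation [17]. We borrow only its geometry; the network is not a microgrid model.

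The rule centers the three entries of $e_i^+=\eta_i+\mathbf 1u_i$, so $|e_i^+|_\infty\le|\eta_i|/\sqrt2$. For $V_i=\frac{16}9|e_i|_\infty^2$, we get
$$V_i^+\le\tfrac89|w_i-\hat w_i-\hat u_i|^2\le\tfrac9{10}|w_i-\hat w_i|^2+72|\hat u_i|^2.$$
Assumption 6 holds with $\alpha_i=1$, $\rho_i=0.9$ and $\lambda_i=0.99$. Thus $r(\Psi)=10/11$, which lies between $1/g=1/2$ and $1$. Summing over $i$ shows that the network and all its truncations satisfy
$$|y(k)-\hat y(k)|^2\le\tfrac{16}9\big(\tfrac9{10}\big)^k|e(0)|^2+720\max_{l\le k}|\hat u(l)|^2.$$

Now take any linear interface, with the abstraction at rest. Start the vertices of depth $k$ at $x_i(0)=(\xi_i,0,0)^\top$ in mode $1$, with $\xi$ standard Gaussian, and all others at zero. At time $l=1,\dots,k$, let each vertex of depth $k-l$ select its coordinate of largest variance. Every input gives $Ux_i^+=w_i$, so the lower bound on the output variance is multiplied by $\frac{16}9\cdot\frac13\cdot2=\frac{32}{27}$ at each level. Hence, for every $k$, some switching signal and some nonzero initial error give
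$$|y(k)-\hat y(k)|^2\ge\tfrac{16}9\big(\tfrac{32}{27}\big)^k|e(0)|^2.$$
This also holds for every truncation with $n\ge2^{k+1}-1$. In the natural numbering, it follows that $M_n\ge n^{0.12}$ for all $n$.

## 8. Conclusions

For uniformly bounded linear switched networks in $\ell^2$ that satisfy Assumption 6, a convergent interface exists when $r(\Psi)<1$, and a linear one exists when $r(\Psi)<1/g$. The second threshold is optimal on every bounded-degree graph of exponential growth. The in-degree factors in the condition of [1] can be removed if nonlinear interfaces are accepted, but they cannot be reduced by any constant factor if a linear interface is to be guaranteed. Between the two thresholds, the best linear error bound can grow polynomially with the size of a truncation while the nonlinear bound stays constant. We have not decided the critical case $r(\Psi)=1/g$ for $g>1$, or the optimal threshold for a prescribed bound on the local dimensions.

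## References

[1] M. Sharifi, A. Swikir, N. Noroozi, M. Zamani, Compositional construction of abstractions for infinite networks of discrete-time switched systems, arXiv:2101.08873, 2021.

[2] A. Girard, G. J. Pappas, Hierarchical control system design using approximate simulation, *Automatica* 45, 2009.

[3] M. Rungger, M. Zamani, Compositional construction of approximate abstractions of interconnected control systems, arXiv:1507.05014, 2015.

[4] C. Kawan, A. Mironchenko, A. Swikir, N. Noroozi, M. Zamani, A Lyapunov-based small-gain theorem for infinite networks, *IEEE Trans. Automat. Control* 66, 2021.

[5] M. Zaker, A. Mironchenko, A. Nejati, A. Lavaei, Data-driven stabilizing controller design for linear infinite networks, arXiv:2606.17509, 2026.

[6] J. Zabczyk, Remarks on the control of discrete-time distributed parameter systems, *SIAM J. Control* 12, 1974.

[7] F. Blanchini, S. Miani, C. Savorgnan, Stability results for linear parameter varying and switching systems, *Automatica* 43, 2007.

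[8] F. Blanchini, S. Miani, F. Mesquine, A separation principle for linear switching systems and parametrization of all stabilizing controllers, *IEEE Trans. Automat. Control* 54, 2009.

[9] T. Alves Lima, M. Della Rossa, A. Girard, Feedback stabilization of switched systems: Memory is not needed, arXiv:2605.19709, 2026.

[10] F. Blanchini, A. Megretski, Robust state feedback control of LTV systems: Nonlinear is better than linear, *IEEE Trans. Automat. Control* 44, 1999.

[11] A. Shakouri, M. Heidema, H. J. van Waarde, Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010, 2026.

[12] A. A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, *IEEE Trans. Automat. Control* 40, 1995.

[13] Y.-S. Wang, N. Matni, J. C. Doyle, Localized LQR optimal control, arXiv:1409.6404, 2014.

[14] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

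[15] Yu. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization, *IEEE Trans. Inform. Theory* 56, 2010; arXiv:math/0611343.

[16] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Chapter 3.

[17] D. G. Holmes, T. A. Lipo, *Pulse Width Modulation for Power Converters*, Wiley–IEEE Press, 2003.
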